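# The Record Length Needed to Learn a Dynamical System in a Stationary Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model with memory $q$ is identified from overlapping windows of a single input-output record. General learning bounds pay for the overlap by multiplying the number of data by $q$. We determine how much of this factor is needed, for every finite model class $\mathcal H$. The input has a known stationary law on a finite alphabet, the system is an arbitrary one of memory $q$, and input and disturbance are $q$-dependent. The shortest sufficient record is then $q$ times an information ratio of one block of data, up to one block and up to factors in length and accuracy that are doubly logarithmic in $|\mathcal H|$ and logarithmic in the inverse accuracy.

Two consequences are derived, for any fixed accuracy and any $\gamma>0$. Thresholded Volterra series of order $r$, driven by independent fair signs, can be learned from $O(q^{r+\gamma})$ data, and the exponent $r$ is optimal. Thresholded sums of monotone functions of the past inputs can be learned from $O(q^{1+\gamma})$ data under every i.i.d. real input, whose law need not be known. The system need not belong to the model class. No computational efficiency is claimed.

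## 1 Introduction

The data of system identification are not separate examples. A model with memory $q$ reads the last $q$ inputs, so consecutive regressors share all but one entry. Campi and Kumar [1] showed how to learn in spite of this dependence when $q$ is fixed, and they stressed that the empirical estimator is not the only tool available. Their deviation bound ([1], Remark 3) carries a factor of order $q$.

The same factor arises in the blocking method [2, 3], which in effect retains one window out of every $q$. A class that needs $D$ independent examples is then assigned a record of length $qD$. The sharper analysis in [4] removes the dependence from the leading term of the convergence rate, but the product of block length and complexity remains in the burn-in time.

For some classes the factor $q$ is unavoidable (Remark 2 below), and for others it is not. Linear filters with sub-Gaussian white input can be identified from about $q\log q$ data [5]. A related uniform law holds for Lipschitz functions of Hadamard transforms with Gaussian weights [6]. Such results depend on the particular structure at hand. We know of no earlier criterion which tells, for a general class, how long the record has to be.

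This paper gives such a criterion, for a known finite-alphabet input and dependence of range $q$. Divide the information needed to name a good model by the information contained in one block of $q$ data. By Fano's argument, about this many blocks are necessary. We prove in Theorem 1 that nearly this many are sufficient. The classical converses to Fano's bound [7, 8] tie the loss to the Hellinger or Kullback-Leibler distance and need these two distances to be comparable. That fails here by exactly the factor in question, since one block may carry a single bit or $q$ bits.

Because the criterion involves only one block, it does not see how different blocks are coupled. We may therefore design an experiment with strongly dependent input segments, each having the law of the operating input, and conclude that a passive record is almost as good (Theorem 2). In Section 4 we construct a simultaneous error estimator for an experiment of this kind. It lowers the record length from $q^{r+1}$ to $q^{r+\gamma}$ for thresholded Volterra series under fair binary input (Theorem 3). It also lowers it from $q^2$ to $q^{1+\gamma}$ for a class containing all linear threshold filters, under an arbitrary unknown i.i.d. input (Theorem 4). No norm or margin constraint is placed on the models.

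Several ingredients come from elsewhere. Describing a learning target by its rate-distortion function follows [9], and the choice of a time at which little information arrives is familiar from correlation rounding [10]. Correlated pairs of inputs were used for learning in [11], and queries were used in [12] to find the relevant subspace of a function of Gaussian variables. The repeated compression in the proof of Theorem 1, and the resulting passage from designed to passive data, are to our knowledge new.

## 2 Problem Description

Fix $q\ge2$. The input $u_s$ takes values in a set $U$, which is finite except in Theorem 4, and the output $y_s$ takes values in $\{-1,1\}$. The window at time $s$ is $x_s:=(u_s,\ldots,u_{s-q+1})$, and its coordinates are called *lags*. A process is *$q$-dependent* if, for every $s$, its terms up to time $s$ are independent of those after time $s+q$. Logarithms are natural, and $I$ denotes mutual information.

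**Assumption 1**

The input is stationary and $q$-dependent, with known law. The output is $y_s=g_s(x_s)$, where $(g_s)$ is a stationary $q$-dependent sequence of random maps from $U^q$ to $\{-1,1\}$, independent of the input. The law of $(g_s)$ is unknown and otherwise arbitrary. □

**Remark 1**

Independent maps $g_s$ give systems of memory $q$ with conditionally independent outputs, as in [1]. Assumption 1 also admits coloured disturbances. An output in $[-1,1]$ can be replaced by a random sign with the same conditional mean. This adds the same constant to the squared error of every model, so our upper bounds also apply to such outputs. □

Let $P$ denote the law of the joint process. Let $\mathcal H$ be a finite set of at least two functions from $U^q$ to $[-1,1]$, and put $d:=\log|\mathcal H|$.

**Definition 1** *(Error and excess error)*

$$err(P,h):=E_P[(y_s-h(x_s))^2],\qquad exc(P,h):=err(P,h)-\min_{h'\in\mathcal H}err(P,h').\qquad\square$$

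**Definition 2** *(Record length)*

$T(\varepsilon)$ is the least $t$ for which some randomized algorithm, given $(x_s,y_s)_{s=1}^t$, selects $\hat h\in\mathcal H$ with $E[exc(P,\hat h)]\le\varepsilon$ for every system satisfying Assumption 1. □

Minimizing the empirical error over well separated windows gives $T(\varepsilon)=O(qd/\varepsilon^2)$.

**Definition 3** *(Block laws)*

A *block* is $Z=(x_s,y_s)_{s=1}^q$, and its $2q-1$ inputs form a *segment*. The set $\mathcal Q$ consists of the laws of $Z$ obtained when $y_s=g_s(x_s)$ and $(g_1,\ldots,g_q)$ is any random tuple of maps independent of the input. For $Q\in\mathcal Q$ we set

$$err(Q,h):=\frac1q\sum_{s=1}^qE_Q[(y_s-h(x_s))^2],$$

and define $exc(Q,h)$ accordingly. □

The set $\mathcal Q$ is convex, $err(Q,h)$ is linear in $Q$, and $0\le exc\le4$.

**Definition 4** *(Information ratio)*

Let $Q$ be a random element of $\mathcal Q$ with finitely many values, and let $Z$ be drawn from $Q$. Put

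$$R_\delta(Q):=\min\{I(Q;H):\ E[exc(Q,H)]\le\delta\},$$

where $H$ ranges over random elements of $\mathcal H$ jointly distributed with $Q$. The *information ratio* is

$$F(\delta):=\sup_Q\frac{R_\delta(Q)}{I(Q;Z)},$$

the supremum being over all such $Q$ that are not constant. □

For constant $Q$ both terms vanish. Thus $R_\delta(Q)\le F(\delta)I(Q;Z)$ in all cases.

**Remark 2**

The ratio can be of order $d$. Let the inputs be independent and uniform on $\{1,\ldots,q^2\}\times\{1,\ldots,q\}$, and read each as a priority and an address. Let $a(x)$ be the address of the most recent entry of highest priority in $x$. Take $\mathcal H=\{\sigma\circ a:\sigma\in\{-1,1\}^q\}$, and let the system be a uniformly chosen member of $\mathcal H$.

The selected entry changes from one window to the next with probability at most $4/q$. Hence $I(Q;Z)\le5\log2$. An excess error of $1$ requires three quarters of the entries of $\sigma$ to be correct on average, so the binary rate-distortion bound gives $R_1(Q)\ge q/8$. Therefore $F(1)\ge q/28$. □

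## 3 Learning by repeated compression

Under Assumption 1, the blocks starting at times $1,3q+1,6q+1,\ldots$ are independent and have a common law in $\mathcal Q$. Call them $Z_1,Z_2,\ldots$, and write $Z^n:=(Z_1,\ldots,Z_n)$.

**The learning algorithm**

Extract these blocks from the record. Apply to them a randomized rule that minimizes the worst expected excess error over $Q\in\mathcal Q$. □

Such a rule exists, because the randomized rules form a compact polytope. The question is how many blocks it needs.

**Theorem 1** *Under Assumption 1, for every $0<\delta\le1$ and every integer $J\ge1$,*

$$T(\delta)\ \ge\ \frac q2\,\big(F(\delta)-1\big),\tag{1}$$

$$T\big((J+1)\delta\big)\ \le\ 3qJ\,\big(F(\delta)+1\big)\left(\frac{8d}{\delta^2}\right)^{1/J}.\tag{2}$$

**Remark 3**

For $J=\lceil\log(8d/\delta^2)\rceil$ the last factor in (2) is at most $e$. Alternatively, consider a sequence of problems in which $d$ grows at most polynomially with $q$, and take $J$ to be a large constant. Then, for any $a\ge0$,

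$$T(\varepsilon)\le q^{1+a+o(1)}\ \text{ for every }\varepsilon\quad\Longleftrightarrow\quad F(\varepsilon)\le q^{a+o(1)}\ \text{ for every }\varepsilon .$$

In Remark 2, a record of order $q^2$ is necessary, although $O(q)$ independent examples suffice.

The proof of (2) uses only the convexity of $\mathcal Q$ and the linearity and boundedness of the error. It therefore gives a converse to Fano's bound for any convex family of distributions on a finite set, any finite hypothesis class and any bounded loss. □

**Proof**

*Lower bound.* We use a standard consequence of the subadditivity of entropy. If $X$ is independent of $Q$, and $Y_1,\ldots,Y_K$ are conditionally independent given $(Q,X)$, then

$$I(Q;X,Y_1,\ldots,Y_K)\le\sum_{k=1}^K I(Q;Y_k\mid X).\tag{3}$$

Fix a random $Q$ as in Definition 4. Given $Q$, attach to each time $n$ an independent tuple $(g^n_1,\ldots,g^n_q)$ representing $Q$, and an independent uniform variable $\xi_n$. The *leader* of time $s$ is the $n\in\{s-q+1,\ldots,s\}$ with the largest $\xi_n$. With this $n$, put $g_s:=g^n_{s-n+1}$.

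For each value of $Q$ this system satisfies Assumption 1. Since $s-n+1$ is uniform on $\{1,\ldots,q\}$, its errors are $err(Q,h)$.

The leader changes at a given step with probability $2/(q+1)$. A record of length $t$ therefore has at most $1+2t/q$ leaders on average. Given $(\xi_n)$, the record is determined by the input and by the responses of the leaders' tuples on the blocks starting at the leaders. Each of these blocks contributes $I(Q;Z)$ to the right-hand side of (3). For $t=T(\delta)$ we obtain

$$R_\delta(Q)\le I(Q;\hat h)\le(1+2t/q)\,I(Q;Z).$$

This proves (1), and shows that $F(\delta)$ is finite.

*Upper bound.* Write $F=F(\delta)$, $\rho=(8d/\delta^2)^{1/J}$ and $N=\lfloor F\rho\rfloor+1$. Then $N\le(F+1)\rho$. Let $Q$ be any random element of $\mathcal Q$ with finitely many values, and let $Z_1,Z_2,\ldots$ be i.i.d. with law $Q$.

For $i=0,\ldots,J$ we construct a deterministic integer $n_i\le iN$ and a hypothesis $H_i$, drawn at random as a function of $(Q,Z^{n_i})$, such that

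$$E[exc(Q,H_i)]\le i\delta,\qquad I(Q;H_i\mid Z^{n_i})\le d\rho^{-i}.\tag{4}$$

Thus $H_i$ may consult the unknown system, but it consults it less at each stage. To start, take $n_0=0$ and let $H_0$ minimize $err(Q,\cdot)$.

Suppose that (4) holds for $i$. Given $Q$, the blocks after $n_i$ are independent of $(H_i,Z^{n_i})$. The chain rule and the data processing inequality give

$$\sum_{n=n_i}^{n_i+N-1}I(H_i;Z_{n+1}\mid Z^n)\le I(H_i;Q\mid Z^{n_i})\le d\rho^{-i}.$$

Choose $n$ for which the summand is at most $d\rho^{-i}/N$. Set $n_{i+1}=n$ and

$$\bar Q:=E[Q\mid H_i,Z^n].$$

By convexity $\bar Q\in\mathcal Q$. It is the conditional law of $Z_{n+1}$ given $(H_i,Z^n)$, so

$$I(\bar Q;Z_{n+1}\mid Z^n)=I(H_i;Z_{n+1}\mid Z^n).$$

For each value of $Z^n$, apply Definition 4 to the conditional distribution of $\bar Q$. This provides a hypothesis $H_{i+1}$, drawn from $(\bar Q,Z^n)$ with fresh randomness, such that

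$$E[exc(\bar Q,H_{i+1})]\le\delta,\qquad I(\bar Q;H_{i+1}\mid Z^n)\le Fd\rho^{-i}/N\le d\rho^{-i-1}.$$

Given $Z^n$, the variables $Q,\bar Q,H_{i+1}$ form a Markov chain. The second inequality of (4) follows for $i+1$. For the first, the linearity of the error gives

$$E[err(Q,H_{i+1})]=E[err(\bar Q,H_{i+1})]\le E[err(\bar Q,H_i)]+\delta=E[err(Q,H_i)]+\delta .$$

This completes the construction.

At the last stage $I(Q;H_J\mid Z^{n_J})\le\delta^2/8$. Draw $\hat h$ from the conditional law of $H_J$ given $Z^{n_J}$ alone. By Pinsker's inequality, the laws of $(Q,H_J)$ and $(Q,\hat h)$ differ by at most $\delta/4$ in total variation. Hence $E[exc(Q,\hat h)]\le(J+1)\delta$, and $\hat h$ uses at most $JN$ blocks.

This holds for every finitely supported distribution of $Q$. By the minimax theorem, each finite subset of $\mathcal Q$ admits a rule based on $JN$ blocks whose expected excess is at most $(J+1)\delta$ throughout that subset. By compactness, one rule works on all of $\mathcal Q$. A record of length $3qJN$ contains $JN$ blocks, and (2) follows. □

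We next compare the passive record with experiments in which the input segments are chosen jointly.

**Definition 5** *(Designed experiment)*

A *designed experiment of size $K$* draws $K$ segments, and possibly auxiliary variables, from a fixed joint law. Each segment must have the law of a segment of the input, but their dependence is arbitrary. Each segment is applied to an independent copy of a tuple representing $Q$.

The experiment *has accuracy $\delta$* if some rule based on all these observations has expected excess error at most $\delta$ for every $Q\in\mathcal Q$. □

**Theorem 2** *Under Assumption 1, if a designed experiment of size $K$ has accuracy $\delta\le1$, then $F(\delta)\le K$. Hence, for every $J\ge1$,*

$$T((J+1)\delta)\le3qJ(K+1)(8d/\delta^2)^{1/J}.$$

**Proof**

In (3), let $X$ consist of all segments and auxiliary variables, and let $Y_k$ be the response to segment $k$. Each term on the right equals $I(Q;Z)$. Thus $R_\delta(Q)\le K\,I(Q;Z)$, and Theorem 1 applies. □

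## 4 Simultaneous estimation from paired segments

We apply Theorem 2 to two model classes. We use the convention $\mathrm{sign}(0)=1$.

**Theorem 3** *Let the inputs be independent fair signs, and let $\mathcal H$ consist of all functions $\mathrm{sign}\,p(x)$, with $p$ a real polynomial of degree at most $r\le q$. Under Assumption 1, for $0<\varepsilon\le1/4$ and $\gamma>0$,*

$$c\binom qr\le T(\varepsilon)\le C(r,\varepsilon,\gamma)\,q^{r+\gamma},$$

*where $c>0$ is an absolute constant.*

An *additive threshold* is a function $\mathrm{sign}\sum_kf_k(x(k))$, where $x(k)$ is the entry of $x$ at lag $k$. Let $\mathcal A_q$ be the class of additive thresholds on $\mathbb R^q$ in which each $f_k$ is nondecreasing or nonincreasing. It contains all linear threshold filters.

**Theorem 4** *Let the input be i.i.d. and real, with an arbitrary unknown law. Let the maps $(g_s)$ be as in Assumption 1 and jointly measurable. For all $\varepsilon,\gamma\in(0,1)$ there is an algorithm which uses a record of length at most $C(\varepsilon,\gamma)\,q^{1+\gamma}$ and selects $\hat h\in\mathcal A_q$ with*

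$$E[err(P,\hat h)]\le\inf_{h\in\mathcal A_q}err(P,h)+\varepsilon .$$

*Neither the algorithm nor the constant depends on the input law.*

The proofs need some notation. Let the input be i.i.d. with law $\pi$ on a finite set. Norms and inner products of functions refer to $L^2(\pi^q)$. Fix an orthonormal basis of the mean-zero functions in $L^2(\pi)$.

A *monomial of degree $j$* is a product of $j$ basis functions evaluated at distinct lags. The monomials form an orthonormal basis of $L^2(\pi^q)$. Let $\mathcal E_j$ be the span of those of degree $j$, and let $f^{(j)}$ be the projection of $f$ on $\mathcal E_j$. For a set $A$ of lags, $f_A$ denotes the conditional expectation of $f$ given the entries in $A$.

The *disjoint product* of two monomials, denoted by $\diamond$, is their product if they share no lag and is zero otherwise. Extended bilinearly, it is commutative and associative. If $A$ is a uniformly random set of lags, then

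$$p\diamond f=2^{j+l}E_A[p_Af_{A^c}],\qquad p\in\mathcal E_j,\ f\in\mathcal E_l,\tag{5}$$

as one checks on monomials. In particular $\|p\diamond f\|\le2^{j+l}\|p\|\|f\|$.

**Definition 6** *(Decomposable family)*

A family of functions is *$r$-decomposable* if for every $\beta>0$ there is a number $\Lambda(\beta)$ with the following property. Each member is within $\beta$ in $L^2$ of a finite sum $\sum_\alpha\lambda_\alpha\phi_\alpha$ with $\sum_\alpha|\lambda_\alpha|\le\Lambda(\beta)$. Here each $\phi_\alpha$ is a disjoint product of at most $\Lambda(\beta)$ factors, each of norm at most one and belonging to one of $\mathcal E_1,\ldots,\mathcal E_r$. The empty product is $1$.

The family may range over different $q$ and $\pi$, and $\Lambda$ must not depend on them. □

**Lemma 1** *Let $\mathcal H$ belong to an $r$-decomposable family. Suppose that either*

*(a) the inputs are independent fair signs, or*

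*(b) $r=1$, $|U|\le B\log q$ and $\min_a\pi(a)\ge1/(Bq)$.*

*Then, for $q\ge q_0$, there is a designed experiment of accuracy $\delta$ and size at most $Cq^{r-1}\log^4q$. The constants $C$ and $q_0$ depend only on $\delta,r,B$ and $\Lambda$.*

**Proof**

Fix $Q$ and a tuple representing it. Put $m_s(x)=E[g_s(x)]$ and $m=\frac1q\sum_sm_s$, so that

$$err(Q,h)=1-2\langle m,h\rangle+\|h\|^2 .$$

It suffices to estimate $\langle m,h\rangle$ simultaneously over $\mathcal H$. Fix $\beta,\eta\in(0,1)$.

*Step 1: a matrix observed through paired segments.* Draw a segment and mark each position independently with probability $1/2$. Obtain a second segment by redrawing the marked entries. Both segments have the law of the input. Denote the two blocks by $(x_s,y_s)$ and $(x'_s,y'_s)$, and let $A_s$ be the set of lags marked in window $s$.

Fix $1\le j\le r$. Let $X$ be the matrix with one row for each $s\le q$, one column for each monomial $\chi$ of degree $j$, and entries $\chi_{A_s}(x_s)$. Define $X'$ in the same way from $x'_s$. Put

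$$W=\frac1qX^{\top}\mathrm{diag}(y_sy'_s)X',\qquad M=E[W],$$

and regard these as operators on $\mathcal E_j$. Given the marks and the unmarked entries, the two blocks are i.i.d. Hence $M$ is symmetric and

$$\langle p,Mp\rangle=\frac1q\sum_{s=1}^qE_A\big\|(m_s\,p_A)_{A^c}\big\|^2 .\tag{6}$$

So $M$ is positive semidefinite. Bessel's inequality in the variables of $A$, together with $|m_s|\le1$, gives $\mathrm{tr}\,M\le1$. From (5), (6) and the Cauchy-Schwarz inequality,

$$|\langle m,p\diamond f\rangle|\le2^{j+l}\,\|f\|\,\langle p,Mp\rangle^{1/2},\qquad p\in\mathcal E_j,\ f\in\mathcal E_l.\tag{7}$$

*Step 2: estimating $M$.* Group together the columns of $X$ whose monomials are translates of each other. Each group is a submatrix of a circulant matrix of order $2q-1$. Its operator norm is at most the largest modulus of the unnormalized discrete Fourier transform of the generating sequence.

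In case (a) there are at most $q^{j-1}$ groups. Each generating sequence, padded with zeros, consists of martingale differences bounded by $1$. In case (b) there are at most $B\log q$ groups. Each generating sequence consists of independent centered variables, with variance at most $1$ and modulus at most $\sqrt{Bq}$.

Apply Azuma's inequality in case (a) and Bernstein's inequality in case (b), and add the squared norms of the groups. For any fixed $k$ we obtain a constant $C$ such that, outside an event of probability $q^{-k}$,

$$\|X\|_{op}^2,\ \|X'\|_{op}^2\le q\Gamma,\qquad\Gamma:=Cq^{r-1}\log^3q.\tag{8}$$

Let $\tilde W=W$ when (8) holds and $\tilde W=0$ otherwise. The norm of $W$ is always bounded by a fixed power of $q$. Taking $k$ and $q_0$ large, we get $\|E\tilde W-M\|_{op}\le\eta/2$. Moreover,

$$\|\tilde W\|_{op}\le\Gamma,\qquad E[\tilde W\tilde W^\top]\preceq\frac{\Gamma}{q}E[X^\top X]\preceq\Gamma\,\mathrm{Id},$$

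and the same bound holds for $E[\tilde W^\top\tilde W]$.

By the matrix Bernstein inequality [13], the average of $N$ independent copies of such a matrix deviates from its mean by more than $\eta/2$ with probability at most $2\dim(\mathcal E_j)\exp(-cN\eta^2/\Gamma)$. Take $N$ of order $\eta^{-2}\Gamma\log q$, and let $\hat M$ be the symmetrized average. With probability at least $1-1/q$,

$$\|\hat M-M\|_{op}\le\eta\quad\text{for every }j\le r.\tag{9}$$

*Step 3: estimating the errors.* In each $\mathcal E_j$, let $\Pi$ be the projection on the $\lceil1/\eta\rceil$ leading eigenvectors of $\hat M$, or the identity if the dimension is smaller. Assume (9). Since $\mathrm{tr}\,M\le1$, the remaining eigenvalues of $\hat M$ are at most $2\eta$. Thus $\langle p,Mp\rangle\le3\eta\|p\|^2$ whenever $\Pi p=0$.

For each $h$ fix an approximation as in Definition 6, and let $\tilde h$ be the function obtained by applying $\Pi$ to every factor. Replacing the factors one at a time and using (7), we get

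$$|\langle m,h-\tilde h\rangle|\le\beta+C_1\sqrt\eta,\qquad\|\tilde h\|\le C_1,$$

where $C_1$ depends only on $r$ and $\Lambda(\beta)$. All the $\tilde h$ lie in the span $V$ of the disjoint products of at most $\Lambda(\beta)$ selected eigenvectors. The dimension of $V$ is bounded independently of $q$.

Now draw $N'$ further independent segments. For each member $e$ of an orthonormal basis of $V$, the average of $y_se(x_s)$ over these blocks is an unbiased estimate of $\langle m,e\rangle$, with variance at most $1/N'$. These averages define an estimate $\hat m\in V$ of the projection of $m$ on $V$. Conditionally on first-stage data satisfying (9),

$$E\sup_{h\in\mathcal H}|\langle\hat m,\tilde h\rangle-\langle m,h\rangle|\le\beta+C_1\sqrt\eta+C_1\sqrt{\dim V/N'}.$$

Select the $h$ minimizing $\|h\|^2-2\langle\hat m,\tilde h\rangle$. Its expected excess error is at most four times the last bound, plus $4/q$. Choose $\beta$, then $\eta$, then $N'$ and $q_0$, so that this is at most $\delta$. The experiment has size $2N+N'$. □

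It remains to show that our classes are decomposable. Peres's theorem ([14], Section 5.5) states that flipping independent fair signs, each with probability $\nu\le1/2$, changes a linear threshold function with probability at most $C\sqrt\nu$.

As observed in [15], this extends to additive thresholds under any product law, with redrawing in place of flipping. One conditions on two independent copies of each entry and selects between them by a fair sign. In terms of the orthogonal decomposition, every additive threshold $h$ satisfies

$$\sum_j\big(1-(1-\nu)^j\big)\|h^{(j)}\|^2\le2C\sqrt\nu.\tag{10}$$

**Lemma 2** *The additive thresholds, over all $q$ and all laws $\pi$ on finite sets, form a $1$-decomposable family.*

**Proof**

By (10) with $\nu=1/D$, the degrees above $D$ contribute $O(D^{-1/2})$ to $\|h\|^2$. It is therefore enough to approximate $h^{(j)}$ for each fixed $j\ge1$.

Colour the lags independently and uniformly with $j$ colours. Let $\mathsf P$ be the projection on the monomials having exactly one lag of each colour. The average of $\mathsf Ph$ over colourings is $(j!/j^j)h^{(j)}$.

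For a fixed colouring, $h=\mathrm{sign}(S_1+\cdots+S_j)$, where $S_l$ depends only on the lags of colour $l$. For each $l$, partition the line into at most $2n+1$ intervals, each being a single point or having probability at most $1/n$ under the law of $S_l$. Let $\bar h$ be the conditional expectation of $h$ given the intervals containing $S_1,\ldots,S_j$.

When the other sums are fixed, $h$ is nonconstant on at most one interval for $S_l$, and that interval is not a point. Redrawing $S_l$ within its interval thus changes $h$ with probability at most $1/n$. It follows that $\|h-\bar h\|^2\le2j/n$.

The function $\bar h$ is a combination, with coefficients in $[-1,1]$, of at most $(2n+1)^j$ products of indicators, one for each colour. The projection $\mathsf P$ maps each product to the disjoint product of the degree-one parts of its factors. These parts have norm at most one. Averaging over colourings and taking $n$ large proves the claim. □

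**Lemma 3** *Under independent fair signs, the functions $\mathrm{sign}\,p$ with $\deg p\le r$, over all $q$, form an $r$-decomposable family.*

**Proof**

Write $\chi_S(x)=\prod_{k\in S}x(k)$, $\chi_k=\chi_{\{k\}}$ and $\hat f(S)=E[f\chi_S]$. Complex coefficients and factors are allowed for the moment. Splitting them into real and imaginary parts only changes $\Lambda$.

*Step 1: exponentials.* Let $f=e^{\mathrm ip}$, where $p$ is real, $\deg p\le r$ and $\|p\|\le\varrho$. The exponential is $1$-Lipschitz, so comparison of the changes caused by single flips gives $\sum_jj\|f^{(j)}\|^2\le r\varrho^2$. It suffices to decompose $f^{(j)}$ for each fixed $j$.

Let $x^G$ be $x$ with the entries in $G$ flipped. Then

$$p(x^G)=p(x)+\sum_{\emptyset\ne B\subseteq G}\Delta_B(x),\qquad\Delta_B:=(-2)^{|B|}\sum_{S\supseteq B}\hat p(S)\chi_S .$$

Put $w_B=e^{\mathrm i\Delta_B}-1$, which vanishes for $|B|>r$. We have $f(x^G)=f(x)\prod_{\emptyset\ne B\subseteq G}(1+w_B(x))$. Inclusion-exclusion gives

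$$\sum_{G\subseteq S}(-1)^{|S\setminus G|}f(x^G)=f(x)\sum_{\mathcal B}\prod_{B\in\mathcal B}w_B(x),$$

where $\mathcal B$ ranges over the collections of nonempty sets with union $S$. Multiplying by $\chi_S(x)$ and averaging over $x$ turns the left side into $(-2)^{|S|}\hat f(S)$. Consequently,

$$f^{(j)}(z)=\frac{(-2)^{-j}}{j!}\sum_{\mathcal C}E_x\big[f(x)\,\Psi_{x,\mathcal C}(xz)\big],\qquad
\Psi_{x,\mathcal C}:=\sum_{k_1,\ldots,k_j}\chi_{k_1}\diamond\cdots\diamond\chi_{k_j}\prod_{L\in\mathcal C}w(k_L).$$

Here $xz$ is the entrywise product, and $\mathcal C$ ranges over the covers of $\{1,\ldots,j\}$ by nonempty sets of size at most $r$. The symbol $w(k_L)$ means $w_{\{k_l:l\in L\}}(x)$ if these lags are distinct, and zero otherwise. The substitution $z\mapsto xz$ preserves degrees, norms and disjoint products. So we need only decompose $\Psi_{x,\mathcal C}$.

Let $O$ be the set of elements covered at least twice by $\mathcal C$, and fix $(k_l)_{l\in O}$. The sum over the other indices factors as a disjoint product. Its factors are the $\chi_{k_l}$ with $l\in O$, and one homogeneous function of degree $|L\setminus O|\le r$ for each $L\in\mathcal C$. The latter, which may be a scalar, has norm at most $\sqrt{r!}\,a_L(k_{L\cap O})$, where

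$$a_L(k_{L\cap O})^2:=\sum_{k_{L\setminus O}}|w(k_L)|^2 .$$

Every index in $O$ occurs in at least two of the $a_L$. The Cauchy-Schwarz inequality, applied to one index at a time, gives

$$\sum_{k_O}\prod_{L\in\mathcal C}a_L(k_{L\cap O})\le\prod_{L\in\mathcal C}\Big(\sum_{k_L}|w(k_L)|^2\Big)^{1/2}\le\Big(r!\sum_B\Delta_B(x)^2\Big)^{|\mathcal C|/2}.$$

Now $\sum_B\|\Delta_B\|^2\le5^r\varrho^2$. Hypercontractivity ([14], Chapter 9) gives $\|\Delta_B\|_{L^n}\le(n-1)^{r/2}\|\Delta_B\|$ for $n\ge2$. The expectation of the right-hand side is therefore bounded in terms of $j,r,\varrho$. This is the required bound on the sum of the coefficients.

*Step 2: Lipschitz functions.* Let $p$ have variance one, and let $\varphi:\mathbb R\to[-1,1]$ be $(1/\tau)$-Lipschitz. By translating $\varphi$ we may assume $E[p]=0$. Extend the restriction of $\varphi$ to $[-n,n]$ periodically by reflection. By Chebyshev's inequality this changes $\varphi(p)$ by at most $2/n$ in $L^2$.

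The periodic function is uniformly approximated by its Fejér sums. Their frequencies and coefficients are bounded in terms of $n$, $\tau$ and the accuracy. By Step 1, the functions $\varphi(p)$ form an $r$-decomposable family for each fixed $\tau$.

*Step 3: thresholds.* We use the regularity lemma of [16], combined with the invariance principle [17] and the Carbery-Wright inequality [18], in the following form. For all $r$ and $\beta>0$ there are $D$ and $\tau>0$ such that every polynomial threshold function of degree at most $r$ admits a decision tree of depth at most $D$ with this property. On leaves of total probability at least $1-\beta$, the restricted function agrees with probability at least $1-\beta$ either with a constant or with $\mathrm{sign}\,p$. Here $p$ is a polynomial of degree at most $r$ in the unqueried variables, with variance one and $\Pr\{|p|\le\tau\}\le\beta$.

On such a leaf, $\mathrm{sign}\,p$ is within $\sqrt\beta$ in $L^2$ of $\max(-1,\min(1,p/\tau))$. Apply Step 2 in the unqueried variables. The indicator of the leaf is a product of at most $D$ factors $(1\pm\chi_k)/2$ in the other variables, so multiplication by it is a disjoint product. Summing over these leaves, of which there are at most $2^D$, gives an approximation of the required form with error $O(\sqrt\beta)$. □

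**Proof of Theorem 3**

Sauer's lemma gives $d=O(q^{r+1})$. Choose a constant $J>(r+1)/\gamma$ and put $\delta=\varepsilon/(J+1)$. Lemmas 1 and 3 and Theorem 2 give the upper bound for $q\ge q_0$. Smaller $q$ are covered by the bound $O(qd/\varepsilon^2)$ after enlarging $C$.

For the lower bound, put $D=\binom qr$ and $p_\sigma=D^{-1/2}\sum_{|S|=r}\sigma_S\chi_S$, with independent fair signs $\sigma_S$. Let the system be $y_s=\mathrm{sign}\,p_\sigma(x_s)$.

Given the input and its own randomness, an algorithm using $t$ outputs chooses among at most $2^t$ models. For each fixed model $h$, the variable $\langle h,p_\sigma\rangle$ is centered and sub-Gaussian with variance parameter at most $1/D$. Thus

$$E\langle\hat h,p_\sigma\rangle\le\sqrt{2t\log2/D}.$$

On the other hand, $E[p_\sigma^2]=1$ and $E[p_\sigma^4]\le3$, so $E|p_\sigma|\ge1/\sqrt3$. If the expected excess error is at most $1/4$, then $E\|\hat h-\mathrm{sign}\,p_\sigma\|\le1/2$, and

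$$E\langle\hat h,p_\sigma\rangle\ge1/\sqrt3-1/2 .$$

Hence $t\ge cD$. □

**Proof of Theorem 4**

We reduce the problem to an alphabet of size $O(\log q)$. Quantization by sample quantiles was used for product distributions in [19]. Here the cells are made finer towards the tails, which keeps their number small. Put $\beta=\varepsilon/18$.

Let $\mu$ be the input law. Attach an independent uniform variable $\xi_s$ to each input, and set

$$v_s=\mu((-\infty,u_s))+\xi_s\,\mu(\{u_s\}).$$

The $v_s$ are i.i.d. uniform, and $u_s$ is almost surely a nondecreasing function of $v_s$. Each $h\in\mathcal A_q$ is thus an additive threshold in the $v$'s, with monotone summands. The learner can compare the $v_s$, since their order is almost surely the lexicographic order of the pairs $(u_s,\xi_s)$.

*Step 1: the cells.* Let $\kappa$ be a positive integer, to be chosen, and define $L$ by $\kappa q\le2^L<2\kappa q$. For $1\le l\le L$, divide $[2^{-l-1},2^{-l}]$ into $\kappa$ equal cells. Add the end cell $[0,2^{-L-1}]$, and reflect everything about $1/2$. This gives $b=2(\kappa L+1)$ cells, with lengths $\pi(a)\ge1/(4\kappa^2q)$.

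Call a partition of $[0,1]$ into $b$ consecutive intervals *admissible* if their lengths lie between $\pi(a)/2$ and $3\pi(a)/2$. Such a partition has three properties:

- Its middle breakpoint $v_0$ lies in $[1/4,3/4]$.
- Its two end cells have total length at most $2/(\kappa q)$.
- Every other cell $[\alpha,\alpha']$ to the right of $v_0$ has length at most $3(1-\alpha')/\kappa$, and symmetrically on the left.

For an admissible partition and a monotone $\varphi:(0,1)\to[-1,1]$, we claim that

$$E[\mathrm{Var}(\varphi\mid\text{cell})]\le\frac4\kappa\mathrm{Var}(\varphi)+\frac2{\kappa q}.\tag{11}$$

We may take $\varphi$ nondecreasing. Put $\varphi_0=\varphi-\varphi(v_0)$. A cell $[\alpha,\alpha']$ as above contributes at most

$$\frac{3}{4\kappa}(1-\alpha')\big(\varphi_0(\alpha')^2-\varphi_0(\alpha)^2\big).$$

These terms sum to at most $\frac3{4\kappa}\int_{v_0}^1\varphi_0^2$, and the left side is treated in the same way. Each of $\{\varphi_0\ge0\}$ and $\{\varphi_0\le0\}$ has probability at least $1/4$. Hence $(E\varphi_0)^2\le4\mathrm{Var}(\varphi)$ and $E[\varphi_0^2]\le5\mathrm{Var}(\varphi)$. Adding the end cells proves (11).

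*Step 2: approximation of the models.* Fix $h\in\mathcal A_q$, viewed as a function on $(0,1)^q$. Let $f$ be its average when each coordinate is redrawn with probability $\nu$, so that $f^{(j)}=(1-\nu)^jh^{(j)}$. By (10), $\|h-f\|^2\le2C\sqrt\nu$.

The function $f$ is monotone in each coordinate. The sum of its expected coordinatewise variances is $\sum_jj(1-\nu)^{2j}\|h^{(j)}\|^2\le1/\nu$. The Efron-Stein inequality, applied conditionally on the cells, and (11) give

$$\|f-E[f\mid\text{cells}]\|^2\le\frac4{\kappa\nu}+\frac2\kappa .$$

Choose $\nu$ and then $\kappa$, depending only on $\beta$, so that $\|h-E[h\mid\text{cells}]\|^2\le\beta/2$.

Let $\mathcal G$ be the class of additive thresholds on $\{1,\ldots,b\}^q$ with monotone summands. For each lag and each cell, draw an independent uniform point of that cell. Evaluating $h$ at these points defines a member of $\mathcal G$. Its expected squared distance from $h$ is $2\|h-E[h\mid\text{cells}]\|^2\le\beta$. The errors of two sign-valued models differ by at most their squared distance. Hence, for every admissible partition,

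$$\min_{g\in\mathcal G}err(P,g)\le\inf_{h\in\mathcal A_q}err(P,h)+\beta,\tag{12}$$

where $g$ is applied to the cell indices.

*Step 3: the algorithm.* By Sauer's lemma, $\log|\mathcal G|$ is polynomial in $q$. As in the proof of Theorem 3, Lemmas 1(b) and 2 and Theorem 2 provide an algorithm $a_0$ for the class $\mathcal G$ and the i.i.d. input law $\pi$. Its expected excess error is at most $\beta$, and its record length $t_0$ can be taken to satisfy $q\le t_0\le Cq^{1+\gamma/2}$.

Let $n$ be the least integer not below $16\kappa^2bt_0/\beta^3$ such that $n+1$ is a multiple of $2^{L+1}\kappa$. Use as breakpoints the order statistics of $v_1,\ldots,v_n$ with ranks $(n+1)\sum_{a'\le a}\pi(a')$, for $a<b$. The cell lengths $\hat\pi$ have the Dirichlet law with parameters $(n+1)\pi$, so

$$E\sum_a\frac{(\hat\pi(a)-\pi(a))^2}{\pi(a)}\le\frac bn .$$

With probability at least $1-\beta$, this sum is at most $\beta^2/(16\kappa^2t_0)$. The partition is then admissible. By Pinsker's inequality, the laws of $2t_0$ independent symbols drawn from $\hat\pi$ and from $\pi$ differ by at most $\beta$ in total variation. Condition on such a partition.

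Skip $q$ steps and run $a_0$ on the next $t_0$ data, with the inputs replaced by their cell indices. The relative positions of the $v_s$ inside their cells are i.i.d. and independent of the indices. Absorbing them into $g_s$ gives a stationary $q$-dependent sequence of maps of the index windows, independent of the indices.

For this system, $a_0$ would have expected excess error at most $\beta$ if the indices had law $\pi$. Passing to $\hat\pi$ changes the law of the record by at most $\beta$ and each error by at most $4\beta$. The expected excess error over $\mathcal G$ is therefore at most $13\beta$.

Finally, draw and fix one tie-breaking variable for each lag. The cell index at that lag becomes a nondecreasing function of the input. The selected model thus becomes a member of $\mathcal A_q$ with the same expected error. Adding (12) and $4\beta$ for the exceptional partitions, the expected excess error is at most $18\beta=\varepsilon$. The record has length $n+q+t_0\le C(\varepsilon,\gamma)q^{1+\gamma}$. □

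## 5 Concluding remarks

Under Assumption 1, the cost of learning from overlapping windows is determined, up to the losses stated in Theorem 1, by the information ratio of one block. The number of parameters does not determine it. The class in Remark 2 and the linear threshold filters under fair binary input both have about $q$ parameters, yet their record lengths are $q^2$ and $q^{1+o(1)}$.

The paired experiment of Section 4 is never performed. It only certifies that a good passive algorithm exists. That algorithm comes from the minimax theorem, and we have no efficient implementation of it. The constants in Theorems 3 and 4 also grow very quickly as $\varepsilon$ and $\gamma$ decrease. We do not know whether the factor $q^\gamma$ can be replaced by a logarithmic one, or whether minimizing the empirical error attains the same exponents. Systems with infinite memory have not been treated.
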